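# On Untraceable Byzantine Attacks against signSGD with Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard attack on signSGD with majority vote reveals who carries it out. We ask how much damage remains possible when the full record of votes must say nothing about the identity of the attackers. We show that, among $Q\to\infty$ workers, an untraceable coalition holding a fraction $\alpha$ of the votes is worth exactly $w(\alpha)$ unrestricted adversaries, where $w(\alpha)$ does not depend on $Q$. Every minority is worth fewer than two adversaries, and a 99% majority is worth about 21. The function $w$ is given by Turán's extremal problem for positive definite functions on the circle. Relative to the gradient noise, the worst-case error floor is then $(\sqrt3\,w(\alpha)+o(1))/Q$. It rises to $\Theta(Q^{-1/2})$ if the attackers only keep all workers equally suspicious, and to $\Theta(1)$ for a minority that does not hide. The proof determines the asymptotically largest bias of majority under $k$-wise independence for $k$ linear in $Q$, which was previously known up to a constant factor.

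## 1 Introduction

Training a model on many machines requires cheap communication and some protection against participants who misbehave. signSGD with majority vote [2] addresses both needs. Each worker sends one bit per coordinate, and the server follows the majority.

Its fault tolerance was first studied for blind adversaries [2], and later for stronger ones [1, 3, 4]. Mengoli, Moll, Strozzi and El-Mhamdi [1] define *omniscient* adversaries, who collude, know the true gradient, and see the honest messages before sending their own. They analyze the attack in which every adversary votes against the true gradient.

That attack never uses the ability to see the honest messages. It is also easy to attribute, since all adversaries send the same vector at every step. A participant who risks exclusion would prefer to hide. We therefore ask: **how much can omniscient adversaries damage signSGD without revealing who they are?**

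Our main contribution is an asymptotically exact answer. For a minority, seeing the honest votes is what makes untraceable damage possible at all. With this ability, a coalition of $\alpha Q$ workers can shift a close vote as much as $w(\alpha)$ unrestricted adversaries, and no more. This holds for every $\alpha\in(0,1)$, so the usual barrier at one half disappears. We derive the resulting error floor with its sharp constant. We also find the order of the floor under a weaker notion of hiding.

Section 2 sets up the model, and Section 3 contains the analysis. Section 4 compares the results with earlier work, Section 5 works out a small example, and Section 6 concludes. The proof of the single-vote theorem is in Appendix A.

## 2 Model

We use the algorithm of [2] without weight decay. The number of workers $Q=2m+1$ is odd.

> **Algorithm 1 (signSGD with majority vote).** For $t=0,\dots,K-1$:
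> 1. Each worker $v$ sends $b_{t,v}\in\{\pm1\}^d$. An honest worker sends the signs of its stochastic gradient at $x_t$, using a fair coin for zero entries.
> 2. The server computes $O_t=\sum_v b_{t,v}$ and broadcasts $o_t=\operatorname{sign}(O_t)$.
> 3. All workers set $x_{t+1}=x_t-\eta\,o_t$.

| Notation | Description |
|---|---|
| $f$, $g_t$ | Objective, and its gradient at $x_t$ |
| $\mathcal B$, $B$, $M$ | Coalition, its size, and the number $M=Q-B$ of honest workers |
| $T$, $\mathcal F_t$ | Transcript of all votes, and the votes before step $t$ |
| $\mu_p$, $\mu$ | The laws $\mathrm{Binomial}(Q,p)$ and $\mathrm{Binomial}(Q,\frac12)$ |
| $\mu_*$ | The central mass $\mu(m+1)\sim\sqrt{2/(\pi Q)}$ |

**Definition 2.1 (Attack).** An attack assigns a randomized strategy to each coalition of size $B$. As in [1], its members coordinate, know the past and the true gradient, and see the current honest messages before voting. They also know the law of the gradient noise. We draw $\mathcal B$ uniformly at random before training.

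**Definition 2.2 (Untraceable and Anonymous Attacks).** An attack is

- *untraceable* if $T$ is independent of $\mathcal B$;
- *anonymous* if $\mathbb P[v\in\mathcal B\mid T]=B/Q$ almost surely for every worker $v$.

Untraceable attacks are anonymous. Under an anonymous attack, an auditor who accuses one worker does no better than a random guess. Under an untraceable attack, the auditor learns nothing about groups of workers either. In both cases the auditor may notice that an attack has occurred.

## 3 Analysis

Unless stated otherwise, asymptotic statements refer to $Q\to\infty$ with $B/Q\to\alpha\in(0,1)$. Implied constants may depend on $\alpha$.

### 3.1 Assumptions

We keep the assumptions of [1, 2], in coordinate-wise form.

**Assumption 3.1 (Lower Bound).** $f\ge f^*$ everywhere, and $f(x_0)>f^*$.

**Assumption 3.2 (Smooth).** For some positive vector $L$ and all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\sum_iL_i(y_i-x_i)^2 .$$

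**Assumption 3.3 (Noise).** Given the coalition, its private randomness and the past, the honest gradient estimates are i.i.d., with a law depending only on $x_t$. Coordinate $i$ is unimodal and symmetric about $g_{t,i}$, with variance at most $\sigma_i^2$, where $\sigma_i>0$.

Here $\sigma_i$ already includes the effect of the mini-batch. Let $S=|g_{t,i}|/\sigma_i$, and let $(1+e)/2$ be the probability that an honest vote on coordinate $i$ is correct. Lemma 1 of [2] gives $e\ge S/\sqrt3$ for $S\le2/\sqrt3$, and $e\ge1-4/(9S^2)$ otherwise. Hence, for $S>0$,
$$e\ge\min\{S/\sqrt3,\ 2/3\},\qquad \frac{1-e^2}{e^2}\le\frac4{S^2}.\tag{1}$$
The second inequality is the form used in [1].

### 3.2 The Damage of an Untraceable Attack on One Vote

**Lemma 3.4 (Structure of Untraceable Attacks).**

(a) Under an untraceable attack, given $\mathcal F_t$, the votes of *any* $M$ workers at step $t$ are i.i.d. with the honest law.

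(b) Every transcript law with this property is produced by an untraceable attack.

(c) If $B\le M$ and the adversaries cannot see the current honest estimates or votes, every untraceable attack produces the attack-free transcript law.

*Proof.* (a) For any set $H$ of $M$ workers, the law of $T$ equals its law given that $H$ is the honest set.

(b) At each step, the coalition reads the honest votes and draws its own from the target law, conditioned on those votes and on $\mathcal F_t$. The honest votes have the required marginal. So $T$ has the target law, whichever coalition acts.

(c) Given $\mathcal F_t$ and $\mathcal B$, the adversarial votes are independent of the honest ones. Since $B\le M$, part (a) shows that they are themselves i.i.d. with the honest law. ∎

For example, suppose the honest votes are fair coins. A single adversary can vote so that the total number of $+1$ votes has the parity of $m+1$. It then wins every tie for $+1$. Yet the vote vector is uniform on a parity class, whoever the adversary is. This is the XOR distribution of [6].

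Let $U(p)$ be the largest probability that the majority is $+1$, over all laws of $Q$ votes that are $M$-wise independent and each equal to $+1$ with probability $p$. The function $U$ is nondecreasing. Indeed, turning each $-1$ into $+1$ independently with a fixed probability preserves $M$-wise independence.

For $\phi\in\ell^1(\mathbb Z)$, write $\hat\phi(t)=\sum_y\phi(y)e^{ity}$. Put $\theta=2\arccos\alpha$. Call $\phi$ *admissible* if $\phi\ge0$, $\phi(0)=1$, and $\hat\phi$ vanishes on $[\theta,2\pi-\theta]$. Define
$$w(\alpha)=\inf_{\phi\text{ admissible}}\ \sum_{y\ne0}\phi(y).\tag{2}$$

**Theorem 3.5 (Worth of an Untraceable Coalition).** Uniformly for $s$ in any bounded interval,
$$U\Big(\frac12+\frac s{2Q}\Big)=\frac12+\frac{\mu_*}2\big(s+w(\alpha)+o(1)\big).$$
In particular, $U(\frac12)-\frac12\sim w(\alpha)/\sqrt{2\pi Q}$.

**Proof Sketch and Remarks.** Near the threshold, the law of the vote count differs from the binomial law by an oscillating pattern. Independence of order $M$ forbids frequencies below $\theta$ in this pattern. Conversely, any periodic pattern that uses only higher frequencies and keeps the probabilities positive can be realized asymptotically. Optimizing the pattern is dual to (2). Appendix A gives the full proof.

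**Meaning of $w$.** A fixed number $j$ of unrestricted adversaries who all vote $+1$ yields the same formula with $j$ in place of $w(\alpha)$. Thus $w(\alpha)$ is measured in workers.

**Size of $w$.** With $\ell=2\pi/\theta=\pi/\arccos\alpha$,
$$\lfloor\ell\rfloor-1\le w(\alpha)\le\ell-1.\tag{3}$$
For the upper bound, take $\phi(y)=\big(\frac{\sin(\theta y/2)}{\theta y/2}\big)^2$, whose transform on $[-\pi,\pi]$ is $\ell(1-|t|/\theta)_+$. For the lower bound, let $j=\lfloor\ell\rfloor$. Every admissible $\phi$ satisfies
$$\hat\phi(0)=\sum_{a=0}^{j-1}\hat\phi(2\pi a/j)=j\sum_{y\in j\mathbb Z}\phi(y)\ge j .$$
Therefore $1\le w(\alpha)<2$ for $\alpha<\frac12$. Also $w(\frac12)=2$ and $21\le w(0.99)\le21.2$.

**Turán's Problem.** The number $1/(1+w)$ is the largest mean of a continuous positive definite function on the circle that equals 1 at 0 and is supported in $[-\theta,\theta]$. Finding it is Turán's problem, studied by Stechkin [9] and solved in later work [10, 11]. For instance, [10] gives $w(\alpha)=1/(1-2\alpha^2)$ when $\alpha=\sin\frac\pi{2j}$ with $j\ge3$ odd. At $\alpha=\sin\frac\pi{10}\approx0.309$ this is $\sqrt5-1$, strictly between the bounds in (3). Our proofs do not use these evaluations.

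### 3.3 Convergence of signSGD against Adversaries Who Hide

Use the learning rate of [1, 2], and write
$$\eta=\sqrt{\frac{f(x_0)-f^*}{\|L\|_1K}},\qquad \Delta_K=\sqrt{\frac{\|L\|_1(f(x_0)-f^*)}K},\qquad G_K=\frac1K\sum_{t<K}\mathbb E\|g_t\|_1 .$$
For fixed $Q$ and $B$, the *floor* of a class of attacks is the supremum of $\limsup_{K\to\infty}G_K/\|\sigma\|_1$. The supremum runs over all dimensions, all problems satisfying the assumptions, and all attacks in the class. The attack may depend on $K$.

**Theorem 3.6 (Non-convex Rates and Error Floors).**

(a) For $\alpha<\frac12$, the floor of arbitrary attacks is $\Theta(1)$.

(b) The floor of anonymous attacks is $\Theta(Q^{-1/2})$. For all $B<Q$ and all $K$, every anonymous attack satisfies
$$G_K\le\frac{2\|\sigma\|_1}{\sqrt M}+\frac32\Delta_K .$$

(c) The floor of untraceable attacks is $(\sqrt3\,w(\alpha)+o(1))/Q$. For each $w'>w(\alpha)$ and all large $Q$, every untraceable attack satisfies, on every problem and for every $K$,
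$$G_K\le\frac{\sqrt3\,w'\,\|\sigma\|_1}Q+2\sqrt Q\,\Delta_K .$$

*Proof.* As in [2], smoothness gives $f(x_{t+1})\le f(x_t)-\eta\langle g_t,o_t\rangle+\eta^2\|L\|_1/2$. Summing over $t$,
$$\frac1K\sum_{t<K}\mathbb E\langle g_t,o_t\rangle\le\frac32\Delta_K.\tag{4}$$
For the upper bounds, fix a step and a coordinate, drop both indices, and condition on $\mathcal F_t$. The case $g=0$ is trivial, and by symmetry we may take $g>0$.

*Upper bound in (a).* We use the argument of [4]. A wrong majority requires at least $m+1-B$ wrong honest votes. Each honest vote is wrong with probability at most $\sigma/|g|$. By Markov's inequality,
$$\mathbb E[g\,o]\ge|g|-\frac{2M}{m+1-B}\,\sigma.\tag{5}$$
Sum over coordinates and apply (4).

*Upper bound in (b).* The variable $Y=\sum_{v\notin\mathcal B}(b_v-e)$ has mean zero and variance $M(1-e^2)$. Anonymity gives
$$\mathbb E[Y\mid T]=\frac MQ(O-Qe).$$
By Jensen's inequality, $O-Qe$ has mean zero and variance at most $Q^2(1-e^2)/M$. Using (1),
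$$\mathbb P[O<0]\le\frac{\mathbb E(Qe-O)_+}{Qe}\le\frac{\sqrt{1-e^2}}{2e\sqrt M}\le\frac{\sigma}{|g|\sqrt M}.$$
Hence $\mathbb E[g\,o]\ge|g|-2\sigma/\sqrt M$, and (4) gives the bound.

*Upper bound in (c).* Let $u=Q|g|/(\sqrt3\sigma)$ and $\bar u=\min\{u,2w'\}$. For large $Q$, (1) gives $Qe\ge\bar u$. By Lemma 3.4(a), monotonicity of $U$ and Theorem 3.5,
$$\mathbb E[o]\ge1-2U\Big(\frac12-\frac{\bar u}{2Q}\Big)\ge\mu_*(\bar u-w').$$
Now $u(\bar u-w')\ge w'(u-w')$. The difference is $(u-w')^2$ if $u\le2w'$, and $w'^2$ otherwise. Therefore
$$\mathbb E[g\,o]\ge\mu_*w'\Big(|g|-\frac{\sqrt3\,w'\sigma}Q\Big).\tag{6}$$
Apply (4), noting that $w'\ge1$ and $3/(2\mu_*)\le2\sqrt Q$ for large $Q$.

*A criterion for the lower bounds.* Take $d=1$, $f(x)=x^2/2$, $x_0=1$, and noise uniform on $[-1,1]$, so that $\sigma=1/\sqrt3$. An honest vote is $+1$ with probability $p=(1+x_t)/2$, truncated to $[0,1]$. Suppose an attack ensures
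$$\mathbb P[o_t=+1\mid\mathcal F_t]\ge\tfrac12+c\quad\text{whenever }x_t\ge-a,\tag{7}$$
where $a,c>0$ do not depend on $K$. Then $z_t=(x_t+a)_+$ satisfies $z_{t+1}^2\le z_t^2-2\eta z_to_t+\eta^2$. Consequently
$$\frac1K\sum_{t<K}\mathbb Ez_t\le\frac{z_0^2}{4c\eta K}+\frac\eta{4c}\longrightarrow0\qquad(K\to\infty).$$
Since $|g_t|\ge a-z_t$, the floor is at least $\sqrt3\,a$.

*Lower bound in (a).* Let all adversaries vote $+1$. For $x_t\ge-\alpha$, the tally has mean at least $B-\alpha M\sim\alpha^2Q$ and variance at most $Q$. So (7) holds with $a=\alpha$ for large $Q$.

*Lower bound in (c).* At each step, use Lemma 3.4(b) to produce a law attaining $U(p)$. Fix $0<w_0<w(\alpha)$. By Theorem 3.5 and monotonicity, (7) holds with $a=w_0/Q$ for large $Q$.

*Lower bound in (b).* Generate $\mathcal B$ by seating the workers uniformly at random around a cycle and taking an independent uniform arc of $B$ seats. The coalition can privately sample the seating from its conditional law given $\mathcal B$. Cut the seats into $r=\lceil3/\alpha\rceil$ consecutive blocks of size $Q/r+O(1)$. For large $Q$, every arc of $B$ seats contains a whole block.

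When $|2p-1|>Q^{-1/2}$, the coalition votes honestly. Otherwise, let $Z_j$ be the tally of block $j$, and consider the events
$$I_j=\{0<Z_j\le\sqrt Q\},\qquad J_j=\{Z_j\le-r\sqrt Q\}.$$
Under the law $\mathbb P_0$ of $Q$ honest votes, the central limit theorem bounds their probabilities below by some $c_1=c_1(\alpha)\in(0,1)$. Take as target the law with density
$$1+c_1^r\prod_{j=1}^r\Big(\frac{\mathbf 1_{I_j}}{\mathbb P_0(I_j)}-\frac{\mathbf 1_{J_j}}{\mathbb P_0(J_j)}\Big)$$
with respect to $\mathbb P_0$. This density is nonnegative, and integrating out any one block gives 1. So the votes outside any arc have the honest law, and the coalition can produce the target by conditional sampling. Given the seating, $T$ is independent of the arc. The attack is therefore anonymous.

Where the product is nonzero, the majority is $+1$ exactly when all the $I_j$ occur. The attack thus raises the probability of $+1$ by $c_1^r$. The attack-free probability equals $\frac12$ at $p=\frac12$ and is strictly increasing, with derivative
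$$Q\binom{2m}m\big(p(1-p)\big)^m\le\sqrt Q.\tag{8}$$
Hence (7) holds with $a=c_1^r/\sqrt Q$. ∎

**No Barrier at One Half.** With the batch size $n=K$ of [1, 2], $\|\sigma\|_1$ is of order $K^{-1/2}$. Parts (b) and (c) then give convergence at rate $K^{-1/2}$ for every $\alpha<1$.

**Approximate Untraceability.** For a minority, part (c) does not depend on exact independence. Let $P_{\mathcal B}$ be the law of $T$ when $\mathcal B$ is the coalition.

**Proposition 3.7 (Sublinear Evidence).** Let $\alpha<\frac12$ and $w'>w(\alpha)$, and fix $Q$ large enough. If
$$\max_{\mathcal B,\mathcal B'}\mathrm{KL}(P_{\mathcal B}\,\|\,P_{\mathcal B'})=o(K)\qquad(K\to\infty),$$
then $\limsup_K G_K\le\sqrt3\,w'\|\sigma\|_1/Q$.

*Proof.* Fix the true coalition $\mathcal B$. Let $\kappa_t$ be the sum, over all $\mathcal B'$, of the divergence between the laws of the step-$t$ votes given $\mathcal F_t$ under $P_{\mathcal B}$ and $P_{\mathcal B'}$. The chain rule gives $\sum_t\mathbb E\kappa_t=o(K)$. By Pinsker's inequality, the conditional law of any $M$ votes is within $\sqrt{\kappa_t}$ of the honest law in total variation.

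In one coordinate, the $M$-wise independent laws form a nonempty polytope whose constraint matrix does not depend on $p$. Hoffman's bound [15] says that the distance to such a polytope is at most the constraint violation times a constant depending only on the matrix. So (6) holds up to an error $C_Q|g|\sqrt{\kappa_t}$.

For $|g|\ge4M\sigma$, (5) gives $\mathbb E[g\,o]\ge|g|/2$. This implies (6) with no error, since $\mu_*w'\le\frac12$ for large $Q$. The averaged error is thus at most $4MC_Q\|\sigma\|_1K^{-1}\sum_t\mathbb E\sqrt{\kappa_t}$, which tends to zero. ∎

## 4 Comparative Analysis

### 4.1 Fault Tolerance of signSGD

The guarantees of [1, 3] require $\alpha<1-1/(2p)$, where $p$ is the accuracy of an honest vote. At a fixed noise level, this condition can fail near a critical point, which is the regime our floors describe.

Paz, Danjou and El Mhamdi [4] remove the condition for every Byzantine minority. Their noise term does not decrease with $Q$, and they leave open whether variance reduction survives adversaries. For the floor, Theorem 3.6 gives three answers: there is no reduction against arbitrary attacks, a factor $Q^{-1/2}$ against anonymous ones, and a factor $Q^{-1}$ against untraceable ones. Part (a) is elementary and serves as a baseline.

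Jin et al. [5] weight workers using their past votes. In Byzantine agreement, King and Saia [7] and Huang, Pettie and Zhu [8] identify players who repeatedly bias a majority coin. The idea that sustained bias leaves statistical evidence comes from these works. They design detection procedures, whereas we determine the damage that no procedure can attribute.

### 4.2 Majority under Limited Independence

The closest result to Theorem 3.5 is Theorem 10 of Benjamini, Gurel-Gurevich and Peled [6]. For even $M$, it gives $U(\frac12)-\frac12\le2\sqrt2/\sqrt M$, and their XOR example gives a lower bound of order $Q^{-1/2}$. In our units, these place the worth between $1$ and $4\sqrt{\pi/(1-\alpha)}$. At $\alpha=\frac12$, that range is from 1 to about 10, and the true value is 2.

The reduction to a moment problem is taken from [6]. Distributions of limited independence supported on residue classes of the vote count appear in [16]. To our knowledge, the exact constant and its connection with Turán's problem are new.

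## 5 A Worked Example

Take $Q=7$, $B=3$ and fair honest votes. Give the number $X$ of $+1$ votes the law
$$\big(\mathbb P[X=0],\dots,\mathbb P[X=7]\big)=\tfrac1{240}\,(0,\,14,\,63,\,0,\,140,\,0,\,21,\,2),$$
and place these votes uniformly at random. One checks that $\mathbb E\binom Xj=\binom7j2^{-j}$ for $j\le4$. So any four votes are independent fair coins, and any three workers can produce this law untraceably.

The law is optimal. By the proof of Lemma A.5, the quartic that interpolates $\mathbf 1_{x\ge4}$ at $1,2,4,6,7$ dominates this indicator on $\{0,\dots,7\}$. The two agree on the support of $X$.

| Attack | Probability that $+1$ wins |
|---|---|
| None | $0.5$ |
| One unrestricted adversary | $21/32\approx0.656$ |
| **Three untraceable adversaries** | $163/240\approx0.679$ |
| Two unrestricted adversaries | $13/16\approx0.813$ |
| Three unrestricted adversaries | $15/16\approx0.938$ |

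## 6 Conclusion

Adversaries who see the honest votes can bias signSGD while revealing nothing about who they are. Doing so reduces a coalition of $\alpha Q$ workers to the strength of $w(\alpha)$ workers, fewer than two for any minority. Keeping only the individuals anonymous allows a floor larger by a factor of order $\sqrt Q$.

**Limitations.** Theorem 3.5 comes with no rate for its $o(1)$ term, and the constant for anonymous attacks remains open. Our attacks need the exact noise law, and our upper bounds need identically distributed honest workers. The constants in Proposition 3.7 may be very large in $Q$, so it does not provide a practical audit. We ran no experiments.

## A Proof of Theorem 3.5: Worth of an Untraceable Coalition

Let $p=\frac12+\frac s{2Q}$ with $|s|\le s_0$, and write $w=w(\alpha)$. In this appendix, $x\in\{0,\dots,Q\}$ is a value of the number $X$ of $+1$ votes, and $y=x-m-1$.

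Let $\mathcal M$ be the set of laws on $\{0,\dots,Q\}$ with the same first $M$ moments as $\mu_p$. For $M$-wise independent votes, the law of $X$ lies in $\mathcal M$. Conversely, draw $X$ from a law in $\mathcal M$ and place the $+1$ votes uniformly. Any $j\le M$ given votes are then all $+1$ with probability $\mathbb E\binom Xj/\binom Qj=p^j$, so the votes are $M$-wise independent. Thus
$$U(p)=\max_{\nu\in\mathcal M}\nu(X\ge m+1).$$

Since $\mu_p(x)/\mu(x)=(1+s/Q)^x(1-s/Q)^{Q-x}$, for large $Q$ we have
$$\tfrac12e^{-s_0}\le\frac{\mu_p}\mu\le e^{s_0}\ \text{ everywhere},\qquad\frac{\mu_p}\mu=1+o(1)\ \text{ uniformly for }|y|\le m^{3/5}.\tag{9}$$
Integrating the derivative in (8) gives
$$\mu_p(X\ge m+1)=\tfrac12+\tfrac12\mu_*(s+o(1)).\tag{10}$$

### A.1 Constructing the Attack

**Lemma A.1 (A Periodic Pattern).** For $0<w_0<w$, there is a periodic finite sum $h(y)=\sum_lc_l\cos(\zeta_ly)$ with all $\zeta_l\in(\theta,\pi]$, such that $h(0)=w_0$ and $\min_{\mathbb Z}h>-1$.

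*Proof.* On $\mathbb Z/N\mathbb Z$, let $\mathcal H_N$ be the span of the sines and cosines with frequencies in $\frac{2\pi}N\mathbb Z\cap(\theta,\pi]$. Linear programming duality gives
$$D_N:=\max\{1+h(0):h\in\mathcal H_N,\ h\ge-1\}=\min\Big\{\sum_{y\bmod N}\phi(y):\phi\perp\mathcal H_N,\ \phi\ge\mathbf 1_{\{0\}}\Big\}.$$
Suppose $D_N\le1+w_0$ for all $N$. Extend minimizers $\phi_N$ periodically to $\mathbb Z$. They are uniformly bounded, so a subsequence converges pointwise to some $\phi\ge0$ with $\phi(0)\ge1$ and $\sum\phi\le1+w_0$.

Each $\phi_N$ is a combination of frequencies in $[-\theta,\theta]$. Hence $\sum_y\chi(y)\phi_N(y)=0$ whenever $\chi\in\ell^1$ and $\hat\chi$ vanishes on $[-\theta,\theta]$. Dominated convergence gives the same identity for $\phi$. By Parseval's identity and continuity, $\hat\phi$ vanishes on $[\theta,2\pi-\theta]$. So $\phi/\phi(0)$ is admissible, contradicting $w_0<w$.

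Thus $D_N>1+w_0$ for some $N$. Take the even part of a maximizer $h$ and multiply it by $w_0/h(0)<1$. ∎

**Lemma A.2 (Polynomial Cosines).** Fix $\omega\in[0,\pi)$. For large $Q$, there is an even polynomial $C_\omega$ of degree $Q\sin(\omega/2)+O(1)$ such that $C_\omega(0)=1$ and, for integers $y$,
$$|C_\omega(y)|\le\sqrt Q\quad(|y|\le m),\qquad C_\omega(y)=\cos(\omega y)+O_\omega(m^{-1/5})\quad(|y|\le m^{3/5}).$$

*Proof.* Take $C_0=1$, and now let $\omega>0$. Let $P_j$ be the orthonormal polynomials for counting measure on $\{-m,\dots,m\}$. These are the Hahn polynomials with both parameters zero [14, §9.5]. The polynomial $P_j$ has the parity of $j$ and satisfies
$$yP_j=a_{j+1}P_{j+1}+a_jP_{j-1},\qquad a_j^2=\frac{j^2(Q^2-j^2)}{4(4j^2-1)}.$$
With $A_y=m(m+1)-y(y+1)$, it also satisfies
$$A_y\big(P_j(y+1)-P_j(y)\big)-A_{y-1}\big(P_j(y)-P_j(y-1)\big)=-j(j+1)P_j(y).\tag{11}$$

The $a_j$ decrease for $j\ge1$. So the first recurrence at $y=0$ gives $|P_j(0)|\ge P_0=Q^{-1/2}$ for even $j$. Orthonormality gives $|P_j|\le1$ on the grid. Choose an even $j=Q\sin(\omega/2)+O(1)$ and set $C_\omega=P_j/P_j(0)$. The first bound follows.

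At $y=0$, (11) gives $C_\omega(1)=\cos\omega+O(1/m)$. For $1\le y\le m^{3/5}$, it maps $(C_\omega(y),C_\omega(y-1))$ to $(C_\omega(y+1),C_\omega(y))$ by a matrix
$$\begin{pmatrix}2\cos\omega&-1\\1&0\end{pmatrix}+O(m^{-4/5}).$$
The leading matrix is conjugate to a rotation, so it is an isometry in a suitable norm. The accumulated error is therefore of order $(1+O(m^{-4/5}))^{m^{3/5}}-1=O(m^{-1/5})$. ∎

**Lemma A.3 (The Attack).** For $0<w_0<w$ and all large $Q$, uniformly in $|s|\le s_0$, some $\nu^\circ\in\mathcal M$ satisfies
$$\nu^\circ(X\ge m+1)=\mu_p(X\ge m+1)+\tfrac12\mu_*w_0,$$
$$\nu^\circ(X>m+1)=\mu_p(X>m+1)-\tfrac12\mu_*w_0 .$$

*Proof.* Take $h$ from Lemma A.1, and put $\omega_l=\pi-\zeta_l$. Then $\sin(\omega_l/2)<\cos(\theta/2)=\alpha$. Define
$$V(y)=(1-y^2/m^2)^{\lceil m^{9/10}\rceil},\qquad q=V\sum_lc_lC_{\omega_l}.$$
The polynomial $q$ is even, $q(0)=w_0$, and $M+\deg q<2m$ for large $Q$. Set $\delta(0)=0$, and for $1\le x\le Q$ set
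$$\delta(x)=\mu_*\frac{\binom{2m}{m+y}}{\binom{2m}m}(-1)^yq(y)=\mu(x)\,\frac x{m+1}\,(-1)^yq(y).$$
Let $\nu^\circ=\mu_p+\delta$. A finite difference of order $2m$ annihilates polynomials of lower degree. Hence $\delta$ annihilates all polynomials of degree at most $M$, and $\nu^\circ$ has the right mass and moments.

Next we check that $\nu^\circ\ge0$. For $|y|\le m^{3/5}$, we have $(-1)^yq(y)=V(y)h(y)+o(1)$, with $0\le V\le1$ and $x/(m+1)=1+o(1)$. Positivity follows from $\min h>-1$ and (9). For $m^{3/5}<|y|\le m$, we have $V(y)\le e^{-m^{1/10}}$. So $q(y)=o(1)$ uniformly, and (9) applies again.

Finally, $\delta$ is symmetric about $x=m+1$, has total mass zero, and equals $\mu_*w_0$ at that point. Its mass on $\{x>m+1\}$ is therefore $-\mu_*w_0/2$. ∎

### A.2 Bounding the Mass at the Threshold

Let $\rho=\max_{\nu\in\mathcal M}\nu(m+1)$.

**Lemma A.4 (Largest Atom).** Uniformly for $|s|\le s_0$, we have $\rho\le(1+w+o(1))\mu_*$.

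*Proof.* Take any sequence of parameters $s$ and laws $\nu\in\mathcal M$ with $Q\to\infty$. Put
$$h_Q(y)=\frac{(\nu-\mu_p)(m+1+y)}{\mu_*},$$
extended by zero outside the grid. It suffices to find a subsequence along which $h_Q(0)$ converges to a limit at most $w$.

*Step 1: local form of the Krawtchouk polynomials.* Let $\mathcal K_a$ be the orthonormal polynomials for $\mu$ [14, §9.11]. Up to sign, $\binom Qa^{1/2}\mathcal K_a(x)$ is the coefficient of $z^a$ in $(1-z)^x(1+z)^{Q-x}$. They satisfy $\mathcal K_a(Q-x)=(-1)^a\mathcal K_a(x)$ and
$$(Q-x)\mathcal K_a(x+1)+x\,\mathcal K_a(x-1)=(Q-2a)\mathcal K_a(x).\tag{12}$$
At $x=m+1$, the generating function is $(1-z^2)^m(1-z)$. With $\gamma_j=\binom mj^2/\binom{2m}{2j}$, this gives
$$\mathcal K_{2j}(m+1)^2=\gamma_j\Big(1-\frac{2j}Q\Big),\qquad\mathcal K_{2j+1}(m+1)^2=\gamma_j\,\frac{2j+1}Q .$$
Choose signs so that $\mathcal K_a(m+1)>0$. Let $E_j=\mathcal K_{2j}+i\mathcal K_{2j+1}$, and define $\xi_j\in[0,\pi]$ by $j/m=\sin^2(\xi_j/2)$. For fixed $y$, uniformly for $j/m$ in a compact subset of $(0,1)$,
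$$\gamma_j^{-1/2}E_j(m+1+y)=e^{i\xi_j(y+1/2)}+o(1).\tag{13}$$
For $y=0$ and $y=-1$, this follows from the values above and the symmetry. It extends to every fixed $y$ because (12) tends to the recurrence $u(y+1)+u(y-1)=2\cos(\xi_j)\,u(y)$.

Fix $0<\tau_1<\tau_2<\theta/2$, let $J=\{j:\tau_1\le\xi_j\le\tau_2\}$, and define
$$\Gamma=\mu_*\sum_{j\in J}E_j^2,\qquad\Gamma^+=\mu_*\sum_{j\in J}\big(\mathcal K_{2j}^2+\mathcal K_{2j+1}^2\big).$$
Then $|\Gamma|\le\Gamma^+$. Both have degree at most $(1-\cos\tau_2)Q+O(1)$, which is below $M$ because $\cos\tau_2>\alpha$. With $\beta=j/m$, Stirling's formula gives $\mu_*\gamma_j\sim\big(\pi m\sqrt{\beta(1-\beta)}\big)^{-1}$. By (13) and convergence of Riemann sums,
$$\Gamma(m+1+y)\to\frac1\pi\int_{\tau_1}^{\tau_2}e^{i\xi(2y+1)}d\xi,\qquad\Gamma^+(m+1+y)\to\frac{\tau_2-\tau_1}\pi.\tag{14}$$

*Step 2: compactness.* Fix a grid point $x$. Let $\Pi(z)=\sum_a\mathcal K_a(x)\mathcal K_a(z)$, summed over $a\in\{2j,2j+1:j\in J\}$. Since $\deg\Pi^2\le M$, (9) and orthonormality give
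$$\nu(x)\Pi(x)^2\le\mathbb E_\nu\Pi^2=\mathbb E_{\mu_p}\Pi^2\le e^{s_0}\Pi(x).$$
Thus $\nu(x)\Gamma^+(x)\le e^{s_0}\mu_*$. The same holds for $\mu_p$ in place of $\nu$, so
$$|h_Q(y)|\,\Gamma^+(m+1+y)\le e^{s_0}\quad\text{for all }y.\tag{15}$$
By (14) and (15), a subsequence of $h_Q$ converges pointwise to a bounded sequence $h$. Since $\nu\ge0$, we have $h\ge-1$.

*Step 3: the limit has no low frequencies.* Let $0<2\varepsilon<\cos\tau_2-\alpha$, and let $N\sim\varepsilon Q$ be odd. The function
$$W_Q(y)=\Big(\frac{\sin(N\arcsin(y/Q))}{Ny/Q}\Big)^2$$
is a polynomial of degree $2N-2$. On the grid it is at most $\min\{1,Q^2/(Ny)^2\}$. It converges pointwise to $W_\varepsilon(y)=\big(\frac{\sin\varepsilon y}{\varepsilon y}\big)^2$.

For large $Q$, the product of $\Gamma$ and $W_Q$ has degree at most $M$, so
$$\sum_yh_Q(y)\,\Gamma(m+1+y)\,W_Q(y)=0 .$$
By (15), dominated convergence applies and gives
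$$\int_{\tau_1}^{\tau_2}e^{i\xi}\,\widehat{hW_\varepsilon}(2\xi)\,d\xi=0 .$$
The integrand is continuous, $h$ is real, and this holds for all $\tau_1,\tau_2$ allowed above. Hence $\widehat{hW_\varepsilon}$ vanishes for $|t|<2\arccos(\alpha+2\varepsilon)$.

Let $\psi\in\ell^1$ be such that $\hat\psi$ vanishes on a neighborhood of $[\theta,2\pi-\theta]$. Parseval's identity gives $\sum hW_\varepsilon\psi=0$ for small $\varepsilon$. Letting $\varepsilon\to0$ gives $\sum h\psi=0$.

*Step 4: conclusion.* Closed arcs are sets of spectral synthesis (the Wiener–Ditkin theorem, [13, Ch. 7]). That is, if $\phi\in\ell^1$ and $\hat\phi$ vanishes on a closed arc, then $\phi$ is an $\ell^1$ limit of sequences whose transforms vanish on neighborhoods of that arc. Since $h$ is bounded, $\sum h\phi=0$ for every admissible $\phi$. Therefore
$$1+h(0)\le\sum_y\phi(y)\big(1+h(y)\big)=\sum_y\phi(y).$$
Taking the infimum over $\phi$ gives $h(0)\le w$. ∎

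### A.3 From the Threshold to the Tail

The next lemma is a lattice form of the classical Chebyshev–Markov–Stieltjes inequality; see [12] for the method. We include a proof.

**Lemma A.5 (Comparison of Tails).** For all $\nu,\nu'\in\mathcal M$,
$$\nu(X\ge m+1)\le\nu'(X>m+1)+\rho .$$

*Proof.* Write $x_*=m+1$. By linear programming duality, $\rho$ is the minimum of $\mathbb E_{\mu_p}R$ over polynomials of degree at most $M$ with $R\ge\mathbf 1_{\{x_*\}}$ on the grid. This polyhedron contains no line, so the minimum is attained at a vertex. At a vertex, $M+1$ constraints are tight. They cannot all be zeros of $R$. Hence $R(x_*)=1$, and the zero set $Z$ of $R$ consists of $M$ grid points.

Let $P$ be the polynomial of degree at most $M$ that interpolates $u=\mathbf 1_{x\ge x_*}$ on $Z\cup\{x_*\}$. We claim that $P\ge u$ on the grid. At any other grid point $x$,
$$u(x)-P(x)=\lambda\,(x-x_*)\prod_{z\in Z}(x-z),\tag{16}$$
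where $\lambda$ is the coefficient of degree $M+1$ in the interpolant $\tilde P$ of $u$ on $Z\cup\{x_*,x\}$.

Let $r$ be the number of these $M+2$ nodes that are at least $x_*$. If $r=M+2$, then $\lambda=0$. Otherwise, Rolle's theorem gives $M+1-r$ zeros of $\tilde P'$ between the nodes where $u=0$, and $r-1$ zeros between those where $u=1$. These are all the zeros of $\tilde P'$. It is positive in the remaining gap, where $\tilde P$ rises from 0 to 1. So $\lambda$ has sign $(-1)^{r-1}$.

Let $z_+$ be the number of points of $Z$ above $x_*$. Since $R(x)>0$, the product over $Z$ in (16) has sign $(-1)^{z_+}$. If $x>x_*$, then $r=z_++2$. If $x<x_*$, then $r=z_++1$. In both cases (16) is nonpositive, which proves the claim.

The polynomial $1+R-P$ interpolates $\mathbf 1_{x\le x_*}$ on $Z\cup\{x_*\}$. By reflection, it dominates that indicator on the grid. Altogether,
$$\mathbf 1_{x\ge x_*}\le P\le\mathbf 1_{x>x_*}+R .$$
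The lemma follows because $\mathbb E_\nu P=\mathbb E_{\nu'}P$ and $\mathbb E_{\nu'}R=\rho$. ∎

*Proof of Theorem 3.5.* Fix $0<w_0<w$. Lemma A.3 gives
$$U(p)\ge\mu_p(X\ge m+1)+\tfrac12\mu_*w_0 .$$
For the upper bound, apply Lemma A.5 with $\nu'=\nu^\circ$. Together with Lemma A.4 and $\mu_p(m+1)\sim\mu_*$, it gives
$$U(p)\le\mu_p(X>m+1)-\tfrac12\mu_*w_0+\rho\le\mu_p(X\ge m+1)+\mu_*\big(w-\tfrac12w_0+o(1)\big).$$
Both bounds are uniform for $|s|\le s_0$. Letting $w_0\uparrow w$ and using (10) completes the proof. ∎
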